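# Power ranks of transformed long-memory sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of a long-memory linear process can have arbitrarily large power rank. We ask which ranks are possible for the transformed series as a whole, when all bounded functions of finitely many observations are allowed. The coefficients are regularly varying, and the innovations have a smooth positive density satisfying exponential moment conditions. The smallest rank is then 1 or 2, unless the law of the series is unaffected by level shifts of the underlying process. Under a further regularity condition on the coefficients, rank 2 requires symmetric innovations and, for an instantaneous transformation, an even function. Consequences for multivariate empirical distributions and for strong mixing are derived.

*Keywords:* large deviations; linear process; long-range dependence; power rank; strong mixing.

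## 1. Introduction

Long-memory data are often modelled as a nonlinear function of a linear process $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$. Here the $\varepsilon_j$ are independent and identically distributed (i.i.d.) with mean 0 and variance 1, and $a_j$ is regularly varying with index $-\beta$, $\frac12<\beta<1$. The behaviour of $S_n(K)=\sum_{t=1}^nK(X_t)$ is governed by the *power rank* of $K$, the least $p\ge1$ such that $K_\infty(x)=\mathrm EK(X_1+x)$ has a non-zero $p$th derivative at 0. The limit is a multiple Wiener–Itô integral of order $p$ if $p(2\beta-1)<1$, and it is normal with norming $\sqrt n$ if $p(2\beta-1)>1$ (Ho and Hsing 1997). Wu (2003) obtained the underlying expansions uniformly over classes of functions, and applied them to $M$-estimation with errors of the form $Y_t=g(X_t)$.

One can choose $g$ so that every function of a single observation $Y_t$ has rank as large as one likes. Such a transformation appears to remove the memory. An observer of the series is, however, free to combine several observations. This suggests the question studied here: *how large can the smallest power rank among all functions of blocks $(Y_1,\ldots,Y_m)$ be?* For independent $X_t$, blocks have the same smallest rank as single observations.

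The closest earlier work concerns mainly Gaussian sequences. Dehling and Taqqu (1989) used the smallest rank among functions of one observation. Bai and Taqqu (2016), extending an argument of Rosenblatt (1961), showed that $g(X_t)$ is not strongly mixing if some polynomial in $g$ has sufficiently small rank. For two-valued $g$ this cannot lower the rank. Bai and Taqqu (2018, 2019) showed that ranks above 1 are destroyed by small perturbations of $g$, whereas here $g$ is fixed. Quadratic statistics of Hermite polynomials and Hermite processes are known to have second-order limits (Chronopoulou *et al.* 2011; Clausel *et al.* 2014). The Gaussian calculation behind this fact does not carry over to other linear processes; see Remark 3.

We treat arbitrary measurable transformations, and innovations with a smooth positive density satisfying exponential moment conditions. The smallest rank turns out to be 1, 2 or $\infty$. If the coefficients are also mildly regular, the value 2 can occur only for symmetric innovations, and an instantaneous $g$ must then be even. Thus, with asymmetric innovations, every transformation that responds at all to the level of $X_t$ retains the full memory of $X_t$ in some finite block.

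The bound on the rank is proved by large deviations. We construct a rare observable event whose cheapest explanation is a constant shift of the hidden process, and show that its probability has a positive second derivative with respect to the level. Slowly varying shifts play the same role in the large deviations of the Gaussian free field (Bolthausen and Deuschel 1993), and Lemma 5 is modelled on the replacement estimates of Kipnis *et al.* (1989). The symmetry statement comes from a separate induction over exponential tilts of the innovations.

Section 2 states the theorems, and Section 3 applies them to empirical distributions and mixing. All proofs are in Section 4.

## 2. Main results

**Assumption 1.** *We have $a_0=1$ and $a_j=j^{-\beta}\ell(j)$ for $j\ge1$, where $\frac12<\beta<1$ and $\ell$ is slowly varying and eventually positive.*

**Assumption 2.** *The density $f_1$ of $\varepsilon_1$ exists, is positive and is twice continuously differentiable. With $\psi=-f_1'/f_1$, there is a $\lambda_0>0$ such that*
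$$\mathrm E\exp\{\lambda_0[|\varepsilon_1|+|\psi(\varepsilon_1)|+\max(\psi'(\varepsilon_1),0)]\}<\infty .$$

**Assumption 3.** *We have $a_{j+1}-a_j=O(a_j/j)$.*

Assumptions 1 and 3 hold for causal invertible fractional ARIMA models with $d=1-\beta$. After standardization, Assumption 2 holds for the normal, logistic and Gumbel laws, and for densities proportional to the exponential of a polynomial. It also holds for the convolution of a normal law with any law having an exponential moment.

Let $k\ge1$ and let $g:\mathbb R^k\to\mathbb R$ be a Borel function. Put
$$Y_t(x)=g(X_t+x,\ldots,X_{t-k+1}+x),\qquad Y_t=Y_t(0).$$
A *local statistic* is a bounded Borel function $H$ of $(Y_1,\ldots,Y_m)$ for some $m$. The function
$$H_\infty(x)=\mathrm EH(Y_1(x),\ldots,Y_m(x))$$
is infinitely differentiable by Lemma 2. The power rank of $H$ is the least $p\ge1$ with $H_\infty^{(p)}(0)\ne0$, or $\infty$ if there is none. Let $r_m(g)$ be the smallest rank for blocks of length $m$, and define the *rank of the series* by
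$$r(g)=\min_{m\ge1}r_m(g).$$

**Theorem 1.** *Under Assumptions 1 and 2, exactly one of the following holds.*

(i) *$r(g)=1$.*

(ii) *$r(g)=2$, and there is an $x_0>0$ such that the processes $\{Y_t(x)\}$ and $\{Y_t(-x)\}$ have the same law for $|x|<x_0$.*

(iii) *The law of $\{Y_t(x)\}$ does not depend on $x\in\mathbb R$, so that $r(g)=\infty$.*

The next theorem identifies case (ii).

**Theorem 2.** *Let Assumptions 1–3 hold and let $r(g)<\infty$.*

(i) *If $\varepsilon_1$ is not symmetric, then $r(g)=1$.*

(ii) *If $\varepsilon_1$ is symmetric and $k=1$, then $r(g)=2$ if $g(x)=g(-x)$ for almost every $x$, and $r(g)=1$ otherwise.*

**Remark 1.** The rank $r_1(g)$ obeys no such bound. Let $f$ be the density of $X_1$, whose derivatives are integrable by Lemma 2. By Hobby and Rice (1965), any $p$ integrable functions are orthogonal to some $\pm1$-valued function with at most $p$ jumps. Let $g$ be such a function for $f,f',\ldots,f^{(p-1)}$. Every function of $g$ is affine in $g$, so $r_1(g)\ge p$. Case (iii) fails because $g_\infty(0)=0$ and $|g_\infty(x)|\to1$ as $x\to\infty$. Hence $r(g)\le2$.

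**Remark 2.** Case (iii) can occur for non-constant instantaneous $g$. Let $\varepsilon_1$ be the sum of a uniform variable on $[-\frac12,\frac12]$ and an independent normal one, and let $g$ be the fractional part. Then the $Y_t(x)$ are i.i.d. uniform for every $x$.

This requires zeros of the characteristic function. Wiener's theorem (Rudin 1991, Chapter 9) says that a bounded function vanishes almost everywhere if it is orthogonal to all translates of a family of integrable functions whose Fourier transforms have no common zero. If $\mathrm Ee^{iu\varepsilon_1}$ has no real zero, neither has $\mathrm Ee^{iuX_1}$. For $k=1$, case (iii) then forces $g$ to be constant almost everywhere.

**Remark 3.** For Gaussian $X_t$ and $k=1$, the inequality $r(g)\le2$ for non-constant $g$ is easy. Let $\rho(N)=\mathrm E(X_0X_N)$, and let $K$ be bounded and centred, with rank $p\ge2$. Mehler's formula gives
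$$\mathrm E[K(X_0+x)K(X_N+x)]=\sum_{r\ge0}\frac{\rho^r(N)}{r!}[K_\infty^{(r)}(x)]^2 .$$
The second derivative at 0 is asymptotic to a positive multiple of $\rho^{p-1}(N)$. For other innovations there are additional terms of no definite sign. The first has order $a_N$ (Lemma 8), which exceeds $\rho^2(N)$ when $\beta>\frac23$. The proof of Theorem 1 avoids these terms altogether.

**Remark 4.** Assumption 2 is much stronger than the moment conditions of Wu (2003). With polynomial tails, one large innovation can produce the rare event used in our proof, and we do not know whether Theorem 1 remains true in that generality. The proof also gives no useful bound on the block length at which $r(g)$ is attained.

## 3. Empirical distributions of blocks

For a local statistic $H$, write $S_n(H)=\sum_{t=1}^nH(Y_{t+1},\ldots,Y_{t+m})$. Let
$$U_{t,1}=X_t,\qquad U_{t,2}=\sum_{0\le i<j}a_ia_j\varepsilon_{t-i}\varepsilon_{t-j},\qquad \sigma_{n,r}=\Big\|\sum_{t=1}^nU_{t,r}\Big\|,$$
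where $\|\cdot\|$ is the $\mathcal L^2$ norm. If $r(2\beta-1)<1$, then $\sigma_{n,r}^2\asymp n^{2-r(2\beta-1)}\ell^{2r}(n)$ and $\sum_{t=1}^nU_{t,r}/\sigma_{n,r}\Rightarrow Z_{r,\beta}$. Here $Z_{1,\beta}$ is standard normal and $Z_{2,\beta}$ has the Rosenblatt distribution with variance 1 (Davydov 1970; Surgailis 1982).

Let $F_m$ be the distribution function of $(Y_1,\ldots,Y_m)$, and let $F_{n,m}$ be the empirical distribution function of $n$ consecutive blocks.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $r=r(g)$ is finite, hence equal to 1 or 2, and that $r(2\beta-1)<1$. Then every local statistic satisfies*
$$\Big\|S_n(H)-nH_\infty(0)-H_\infty^{(r)}(0)\sum_{t=1}^nU_{t,r}\Big\|=o(\sigma_{n,r}).\tag{1}$$
*In particular, the finite-dimensional distributions of $n(F_{n,m}-F_m)/\sigma_{n,r}$ converge to those of $\Gamma_m(\cdot)Z_{r,\beta}$. The function $\Gamma_m$ is deterministic, and is not identically zero when $m$ is large.*

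Thus limits of order three or more, which do occur for marginal empirical processes, never describe the empirical processes of all blocks. For instantaneous transformations the theorems determine when the memory can be removed.

**Corollary 2.** *Let Assumptions 1–3 hold and let $k=1$. Suppose that $g$ is not almost everywhere constant and that $\mathrm Ee^{iu\varepsilon_1}\ne0$ for all real $u$. Call the model symmetric if $\varepsilon_1$ is symmetric and $g$ is almost everywhere even.*

(i) *If the model is not symmetric, then $\operatorname{var}S_n(H)\asymp\sigma_{n,1}^2$ for some local statistic.*

(ii) *If the model is symmetric and $\beta<\frac34$, then $\operatorname{var}S_n(H)\asymp\sigma_{n,2}^2$ for some local statistic.*

(iii) *If the model is symmetric and $\beta>\frac34$, then $\operatorname{var}S_n(H)=O(n)$ for every local statistic.*

*In cases* (i) *and* (ii), *$\{Y_t\}$ is not strongly mixing.*

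We make no assertion about mixing in case (iii).

## 4. Proofs

Assumptions 1 and 2 are in force throughout, and $C$ denotes a constant that may change. Put $\mathcal F_t=\sigma(\varepsilon_j,j\le t)$, $a_j=0$ for $j<0$, and
$$\mathbf a_j=(a_j,\ldots,a_{j-k+1}),\qquad \mathbf X_t=(X_t,\ldots,X_{t-k+1})=\sum_{j\ge0}\mathbf a_j\varepsilon_{t-j},\qquad\mathbf 1=(1,\ldots,1).$$
After increasing $k$, we may regard any finite set of local statistics as bounded functions of $\mathbf X_t$. We use Karamata's theorem and Potter's bounds (Bingham *et al.* 1987) freely. They give, for some $c_\beta>0$,
$$\rho(N)\sim\sum_j|a_ja_{j+N}|\sim c_\beta Na_N^2,\qquad\sum_{j\ge N}a_j^2\asymp\rho(N),\qquad\sum_{j<N}|a_j|\asymp Na_N .$$

**Lemma 1.** *The functions $f_1'$ and $f_1''$ are integrable, $\mathrm E\psi(\varepsilon_1)=0$ and $\mathrm E[\varepsilon_1\psi(\varepsilon_1)]=1$. Hence $\mathcal I=\mathrm E\psi^2(\varepsilon_1)\ge1$.*

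*Proof.* By Assumption 2, $(1+|x|)f_1'(x)$ is integrable, and the two identities follow by integration by parts. The negative part of $f_1''=(\psi^2-\psi')f_1$ is integrable. Since $f_1'\to0$ along some sequences tending to $\pm\infty$, so is the positive part. □

The function $\kappa(\lambda)=\log\mathrm Ee^{\lambda\varepsilon_1}$ is analytic near 0. For small complex $\lambda$ and real $y$, let
$$\phi_\lambda(y)=e^{-iy\kappa'(\lambda)-\kappa(\lambda)}\,\mathrm Ee^{(\lambda+iy)\varepsilon_1}.\tag{2}$$
For real $\lambda$ this is the characteristic function of the exponentially tilted and recentred innovation. We write $\mathrm E_\lambda$ for expectation when the innovations are i.i.d. with that law. The characteristic function of $\mathbf X_0$ is then $\varphi_\lambda(u)=\prod_{j\ge0}\phi_\lambda(u\cdot\mathbf a_j)$.

**Lemma 2.** *Let $\chi(\lambda,u)$ be the characteristic function, under $\mathrm E_\lambda$, of $\mathbf X_0$, of $\sum_{j<N}\mathbf a_j\varepsilon_{-j}$, or of $(\mathbf X_0,\mathbf X_N)$. There is a $\lambda_1>0$ such that, for every $s$, all partial derivatives of $\chi$ of order at most $s$ are $O[(1+|u|)^{-s}]$, uniformly in $-\lambda_1\le\lambda\le\lambda_1$ and $N\ge N_0(s)$.*

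*Proof.* All derivatives of $\phi_\lambda(y)$ grow at most polynomially in $y$. Also $\phi_\lambda(0)=1$ and $\phi_\lambda'(0)=0$ for every $\lambda$. So each derivative of positive order in $(\lambda,u)$ of $\phi_\lambda(u\cdot\mathbf a_j)$ is at most $C|\mathbf a_j|^2(1+|u|)^C$. By Leibniz's rule, a derivative of order at most $s$ of $\varphi_\lambda(u)$ is bounded by
$$C(1+|u|)^C\sup_{\#S\le s}\prod_{j\notin S}|\phi_\lambda(u\cdot\mathbf a_j)|.\tag{3}$$

Since $e^{\lambda x}f_1(x)$ has an integrable derivative, $|\phi_\lambda(y)|\le\min(1,C/|y|)$. If the vectors $\mathbf a_j$, $j\in\mathcal B$, form a basis of $\mathbb R^k$, the product over $\mathcal B$ is therefore $O[(1+|u|)^{-1}]$. There are infinitely many disjoint sets $\mathcal B$ of this kind. Otherwise $a_j$ would eventually satisfy a linear recurrence with constant coefficients, and a solution of such a recurrence that tends to zero does so exponentially fast. Using sufficiently many of these sets in (3) proves the first two cases.

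In the third case the coefficient vectors include $(\mathbf a_j,\mathbf a_{j+N})$ and $(0,\mathbf a_j)$, $j\in\mathcal B$. These converge to a basis of $\mathbb R^{2k}$ as $N\to\infty$, and the same argument applies. □

By Fourier inversion, $\mathrm E_\lambda H(\mathbf X_0+z)$ is smooth in $(z,\lambda)$, with bounded derivatives, for every bounded Borel $H$. Moreover, the first three derivatives of
$$H_N(z)=\mathrm EH\Big(\sum_{j<N}\mathbf a_j\varepsilon_{-j}+z\Big)$$
are bounded uniformly in $z$ and large $N$.

Lemmas 3–7 concern a sparse set of times in an interval of length $L\to\infty$. Let $R(s,t)=|s-t|^{1-2\beta}$ on $[0,1]^2$, and let $w$ be the probability density proportional to $[t(1-t)]^{\beta-1}$. A classical identity (Pólya and Szegő 1931; see also Norros *et al.* 1999) states that
$$\int_0^1R(s,t)w(t)\,\mathrm dt=R_0,\qquad 0\le s\le1,\tag{4}$$
for a constant $R_0$. Fix $B>0$ and set
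$$v=\frac1{R_0\rho(L)},\qquad J=\lceil\log L\rceil,\qquad n=J\lceil Bv/J\rceil,\qquad N=\lfloor L/n\rfloor .$$
Then $n\sim Bv$, $nN\sim L$, $v=L^{2\beta-1+o(1)}$ and $N=L^{2-2\beta+o(1)}$. Consequently,
$$\sum_{l=1}^na_{lN}=O(na_L),\qquad vJa_L\to0,\qquad vJa_LNa_N\to0.\tag{5}$$

Let $\theta_i=\sum_{j\ge N}a_j\varepsilon_{iN-j}$ for $1\le i\le n$. For large $L$ the coefficients in this sum are positive. We identify a sequence $(z_i)_{i\le n}$ with the step function $z(s)=z_{\lceil ns\rceil}$ on $(0,1]$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$, and let $\Pi$ be the operator that averages over each of the $J$ intervals $((l-1)/J,l/J]$. Define
$$V=\langle\Pi w,\theta\rangle=\sum_jc_j\varepsilon_j,\qquad R_L(s,t)=\frac{\mathrm E[\theta(s)\theta(t)]}{\rho(L)}.$$
Note that $c_j\ge0$ and $\Pi w\le J$. A kernel and its integral operator are denoted by the same letter.

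**Lemma 3.** *As $L\to\infty$, the following hold.*

(i) *The operators $R_L-R$ and $R_L-R_L\Pi$ tend to zero in norm on $L^2[0,1]$.*

(ii) *$v\mathrm E(\theta_iV)\to1$ uniformly in $i$, and hence $v\|V\|^2\to1$.*

(iii) *For bounded $u$, the coefficient of each $\varepsilon_j$ in $\langle u,\theta\rangle$ is at most $Ca_L\sup|u|$ in absolute value.*

*Proof.* We have
$$0\le\mathrm E(\theta_i\theta_{i+l})=\sum_{j\ge N}a_ja_{j+lN}\le C\rho((l+1)N).$$
Thus $R_L(s,t)\le C|s-t|^{1-2\beta-\delta}$ for any fixed $\delta>0$. When $l/n$ is bounded away from zero, the sum differs from $\rho(lN)$ by $O(Na_Na_L)=o(\rho(L))$. So $R_L\to R$ uniformly away from the diagonal. It follows that
$$\sup_s\int_0^1|R_L(s,t)-R(s,t)|^p\,\mathrm dt\to0,\qquad1\le p<1/(2\beta-1).\tag{6}$$

With $p=1$, Schur's test gives $R_L-R\to0$ in norm. In particular $R$ is compact, being a limit of operators of finite rank. Since the projections $\Pi$ tend strongly to the identity, $R-R\Pi\to0$ in norm. This proves (i).

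For (ii), take $1/\beta<p<1/(2\beta-1)$ and let $p'$ be the conjugate exponent. Then $w\in L^{p'}$ and $\Pi w\to w$ in $L^{p'}$. By (4), (6) and Hölder's inequality, $v\mathrm E[\theta(s)V]=(R_L\Pi w)(s)/R_0\to1$ uniformly in $s$.

The coefficient in (iii) is at most $Cn^{-1}\sup|u|\sum_{l=1}^na_{lN}$, and (5) applies. □

Call a random variable $Z=\sum_j[\alpha_j\varepsilon_j+\alpha_j'\psi(\varepsilon_j)]$, depending on $L$, *flat* if
$$v\sup_j(|\alpha_j|+|\alpha_j'|)\to0,\qquad v\sum_j(\alpha_j^2+\alpha_j'^2)=O(1).$$
By Lemma 3 and (5), $\langle u,\theta\rangle$ is flat whenever $\sup|u|=O(J)$ and $\langle u,u\rangle=O(1)$. In particular $V$ is flat.

**Lemma 4.** *If $Z$ is flat and $t$ is fixed, then $\log\mathrm Ee^{tvZ}=t^2v^2\|Z\|^2/2+o(v)$. If also $\limsup v\|Z\|^2\le s$ for some $s>0$, then for $z>0$,*
$$P(Z\ge z)\le\exp\{-vz^2/(2s)+o(v)\}.$$
*Both statements are uniform over families satisfying the hypotheses uniformly.*

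*Proof.* Expand the cumulant generating function of $(\varepsilon_1,\psi(\varepsilon_1))$ to second order. The total error is $O[v^3\sum_j(|\alpha_j|+|\alpha_j'|)^3]=o(v)$. Then apply Markov's inequality with $t=z/s$. □

Call a sequence of non-negative variables *negligible* if, for all $\delta,M>0$, it exceeds $\delta$ with probability $O(e^{-Mv})$. By Lemma 4, the maximum modulus of $e^{O(v)}$ uniformly flat variables is negligible if $v\|Z\|^2\to0$ uniformly among them.

In the next two lemmas, $G$ is a vector of $\nu$ local statistics and $|\cdot|$ is the $\ell^1$ norm. We scale $G$ so that $|G|\le1$, and put $\xi_i=G(\mathbf X_{iN})$.

**Lemma 5.** *Let $\Delta=\int_0^1|\Pi\xi-G_\infty(\Pi\theta)|\,\mathrm ds$. For every $\eta>0$,*
$$P(\Delta>\eta/2)\le\exp\{-B\eta^2v/128+o(v)\}.$$

*Proof.* The vector $\boldsymbol\theta_i=\mathrm E(\mathbf X_{iN}\mid\mathcal F_{(i-1)N})$ has components $\theta_i^{(l)}=\sum_{j\ge N}a_{j-l}\varepsilon_{iN-j}$, $0\le l<k$. The variables $D_i=\xi_i-G_N(\boldsymbol\theta_i)$ are martingale differences with $|D_i|\le2$.

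The functions $G_N$ and $G_\infty$ are uniformly Lipschitz. Since $\mathrm E|\boldsymbol\theta_1|\to0$, we also have $\sup_x|G_N(x\mathbf1)-G_\infty(x)|\to0$. Therefore
$$\Delta\le\int|\Pi D|+C\sum_{l<k}\int|\theta^{(l)}-\theta|+C\int|\theta-\Pi\theta|+o(1),$$
where the $o(1)$ term is not random.

The first integral is a maximum, over $2^{\nu J}$ choices of signs, of averages of martingale differences bounded by 2. By the Azuma–Hoeffding inequality it exceeds $\eta/4$ with probability at most $2^{\nu J}e^{-n\eta^2/128}$.

The other integrals are the maxima over $\omega\in\{-1,1\}^n$ of $\langle\omega,\theta^{(l)}-\theta\rangle$ and of $\langle\omega-\Pi\omega,\theta\rangle$. Since $a_{j-l}/a_j\to1$, the coefficients of the former are bounded by $o(1)$ times those of $\langle1,\theta\rangle$. The latter are flat and have variance $o(1/v)$ by Lemma 3(i). As $2^n=e^{O(v)}$, these integrals are negligible. □

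The next lemma realizes an exact level shift at the sampled times by a small shift of the innovations. Let $W=\{iN-l:1\le i\le n,\ 0\le l<k\}$.

**Lemma 6.** *For large $L$ there is a finitely supported sequence $h$ such that $\sum_ja_{t-j}h_j=1$ for all $t\in W$, and*
$$\sup_j|h_j-vc_j|\to0,\qquad\sum_j(h_j-vc_j)^2=o(v).\tag{7}$$

*Proof.* For $t=iN-l\in W$,
$$\sum_ja_{t-j}vc_j=v\mathrm E(\theta_i^{(l)}V)+O\Big(v\sup_jc_j\sum_{j<N}|a_j|\Big).$$
The first term tends to 1 uniformly, by Lemma 3(ii), the relation $a_{j-l}\sim a_j$ and the positivity of the coefficients. The second tends to 0 by Lemma 3(iii) and (5). Let $h^0$ be a finitely supported truncation of $vc$ at $\ell^2$ distance $o(1)$. The residuals $e_t=1-\sum_ja_{t-j}h_j^0$ then tend to 0 uniformly on $W$.

The matrix $(a_{t-j})_{t,j\in W}$ has $n$ identical diagonal blocks of size $k$, each triangular with unit diagonal. Its remaining entries have absolute row sums $O(na_L)=o(1)$. Hence its inverse is bounded on $\ell^\infty$, uniformly in large $L$. So there is an $h^1$ supported on $W$ with $\sum_ja_{t-j}h_j^1=e_t$ on $W$ and $\sup|h_j^1|\to0$. Since $\#W=O(v)$, the sequence $h=h^0+h^1$ satisfies (7). □

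**Lemma 7.** *Suppose that $x_1\ne0$ and that $G_\infty(x)\ne G_\infty(x_1)$ whenever $|x|<|x_1|$. Then there is a local statistic $H$ with $H_\infty''(0)>0$. If in addition*
$$G_\infty(-x_1)\ne G_\infty(x_1),\tag{8}$$
*then $H$ can be chosen with $H_\infty'(0)\ne0$.*

*Proof.* Changing the signs of the innovations and of the argument of $g$ if necessary, assume $x_1>0$. Put $b=1/[2\max(R_0,\mathcal I)]\le\frac12$.

If (8) fails, let $\delta=b/4$ and $\mathcal D=[-(1-\delta/2)x_1,(1-\delta/2)x_1]$. If (8) holds, let $\mathcal D=[-(1+8\delta)x_1,(1-\delta/2)x_1]$, with $0<\delta\le b/4$ so small that $G_\infty\ne G_\infty(x_1)$ on $\mathcal D$. In both cases $|G_\infty-G_\infty(x_1)|$ is bounded away from zero on $\mathcal D$. So there is an $\eta>0$ such that, for every measurable function $z$,
$$\int_0^1|G_\infty(z(s))-G_\infty(x_1)|\,\mathrm ds\le2\eta\quad\Longrightarrow\quad\int_{\{z\in\mathcal D\}}w\,\mathrm ds\le\frac\delta2.\tag{9}$$
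Take $B=256x_1^2/\eta^2$. Lemma 5 then gives
$$P(\Delta>\eta/2)\le\exp\{-2x_1^2v+o(v)\}.\tag{10}$$
We show that, for large $L$, the indicator $H$ of the observable event
$$A=\Big\{\int_0^1|\Pi\xi-G_\infty(x_1)|\,\mathrm ds\le\eta\Big\}$$
has the required properties.

*Step 1: a lower bound for $P(A)$.* Define $\tilde P$ by $\mathrm d\tilde P/\mathrm dP=e^{x_1vV}/\mathrm Ee^{x_1vV}$. By Lemma 4,
$$\mathrm Ee^{x_1vV}=e^{x_1^2v/2+o(v)},\qquad \mathrm E(\mathrm d\tilde P/\mathrm dP)^2=e^{x_1^2v+o(v)}.$$
So (10) and Cauchy's inequality give $\tilde P(\Delta>\eta/2)\to0$.

Under $\tilde P$ the $\varepsilon_j$ are independent, with bounded variances and with means $(1+o(1))x_1vc_j$, uniformly in $j$. By Lemma 3(ii) and the positivity of the coefficients, the mean of $\theta_i$ tends to $x_1$ uniformly in $i$. Its variance tends to 0. Hence $V\to x_1$ and $\int|G_\infty(\Pi\theta)-G_\infty(x_1)|\to0$ in $\tilde P$-probability. Thus $\tilde P(A,\,V\le x_1+\epsilon)\to1$ for every $\epsilon>0$, and reversing the change of measure gives
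$$P(A)\ge\exp\{-x_1^2v/2+o(v)\}.\tag{11}$$

*Step 2: the score is large on $A$.* With $h$ from Lemma 6, put $T=v^{-1}\sum_jh_j\psi(\varepsilon_j)$. By (7), $T$ is flat and $v\|T\|^2\to\mathcal I$.

Let $\omega$ be a $\pm1$-valued function that is constant on each of the $J$ intervals. Put $V_\omega=\langle\omega\Pi w,\theta\rangle$ and $q=\int_{\{\omega=-1\}}w$. The $V_\omega$ are uniformly flat, and uniformly in $\omega$,
$$v\|V_\omega\|^2\le1-\frac{4q(1-q)}{R_0}+o(1),\qquad v\mathrm E(V_\omega T)=1-2q+o(1).\tag{12}$$
The first relation follows from Lemma 3(i) and (4), because $R\ge1$ gives
$$\langle\omega\Pi w,R\,\omega\Pi w\rangle\le\langle\Pi w,R\,\Pi w\rangle-4q(1-q).$$
For the second, Lemma 1 and (7) give $v\mathrm E(V_\omega T)=v\mathrm E(V_\omega V)+o(1)$, and Lemma 3(ii) applies.

Suppose that $q\le\frac12$. By (12) and the choice of $b$,
$$v\|V_\omega-bT\|^2\le1-\frac{2q}{R_0}-2b+4bq+b^2\mathcal I+o(1)\le1-\frac{3b}2+o(1).$$
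If $V_\omega\ge(1-\delta)x_1$ and $T\le x_1/2$, then $V_\omega-bT\ge(1-3b/4)x_1$. Since $(1-3b/4)^2>1-3b/2$, Lemma 4 yields a $c>0$ such that
$$P[V_\omega\ge(1-\delta)x_1,\ T\le x_1/2]\le\exp\{-(1+c)x_1^2v/2+o(v)\}.\tag{13}$$
If $q>\frac12$, then (13) holds with $-T$ in place of $T$, because $V_\omega+bT=-(V_{-\omega}-bT)$.

On $A\cap\{\Delta\le\eta/2\}$ we may apply (9) to $z=\Pi\theta$. Taking $\omega$ to be the sign of $\Pi\theta$, we get
$$V_\omega=\int w|\Pi\theta|\ge(1-\delta/2)^2x_1\ge(1-\delta)x_1 .$$
There are only $2^J=e^{o(v)}$ possible functions $\omega$. Therefore (10), (11) and (13) imply
$$P(|T|\le x_1/2\mid A)\to0.\tag{14}$$

Now suppose that (8) holds. On the same event, if the sign of $\Pi\theta$ has $q>\frac12$, then (9) gives the stronger bound
$$V_\omega\ge(1-\delta)x_1+8\delta x_1\frac{1-\delta}2\ge(1+\delta)x_1 .$$
By (12) and Lemma 4, this happens for some $\omega$ with probability at most $\exp\{-(1+\delta)^2x_1^2v/2+o(v)\}$, which is $o(P(A))$. Hence, under (8),
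$$P(T\le x_1/2\mid A)\to0.\tag{15}$$

*Step 3: the derivatives.* The event $A$ depends only on $X_t$, $t\in W$. Adding $xh_j$ to each $\varepsilon_j$ adds $x$ to all these variables. Therefore
$$H_\infty(x)=\mathrm E\Big[H\prod_j\frac{f_1(\varepsilon_j-xh_j)}{f_1(\varepsilon_j)}\Big].$$
The product is finite, and by Lemma 1 we may differentiate twice. This gives
$$\frac{H_\infty'(0)}{P(A)}=v\,\mathrm E(T\mid A),\qquad\frac{H_\infty''(0)}{P(A)}=v^2\,\mathrm E(T^2\mid A)-\mathrm E\Big[\sum_jh_j^2\psi'(\varepsilon_j)\,\Big|\,A\Big].\tag{16}$$

Let $Z=\sum_jh_j^2\max(\psi'(\varepsilon_j),0)$. Since $\sup|h_j|\to0$ and $\sum h_j^2=O(v)$, Assumption 2 gives $\log\mathrm Ee^Z=O(v)$. By Jensen's inequality and (11),
$$\mathrm E(Z\mid A)\le\log\mathrm Ee^Z-\log P(A)=O(v).$$
By (14), the second expression in (16) is thus at least $(1-o(1))x_1^2v^2/4-O(v)$, which is positive for large $L$.

Finally, Lemma 4 with $t=\pm1$ and (11) give $P(|T|>z\mid A)\le e^{v(C-z)}$ for all $z>0$. Hence $\mathrm E(T^2\mid A)=O(1)$. Under (8), it now follows from (15) that $\liminf\mathrm E(T\mid A)\ge x_1/2$, so $H_\infty'(0)>0$. □

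For Theorem 2 we need the leading non-Gaussian correction to Mehler's formula. It shows that a distant future observation acts on the present both as a small shift and as a small tilt.

**Lemma 8.** *Let Assumption 3 also hold. For bounded Borel functions $H$ and $H^*$, put $M(x,\lambda)=\mathrm E_\lambda H(\mathbf X_0+x\mathbf1)$ and define $M^*$ similarly. There is an integer $r_0\ge1$ such that, as $N\to\infty$,*
$$\begin{aligned}&\mathrm E_\lambda[H(\mathbf X_0+x\mathbf1)H^*(\mathbf X_N+x\mathbf1)]\\&\qquad=\sum_{r=0}^{r_0}\frac{[\kappa''(\lambda)\rho(N)]^r}{r!}\,\partial_x^rM\,\partial_x^rM^*+a_N\,\partial_\lambda M\,\partial_xM^*+o(a_N).\end{aligned}\tag{17}$$
*Every $\lambda$-derivative of the remainder is also $o(a_N)$, uniformly in $x$ and $|\lambda|\le\lambda_1$.*

*Proof.* Let $\Phi_N(\lambda,u,u')$ be the characteristic function of $(\mathbf X_0,\mathbf X_N)$, and write $\bar u=u\cdot\mathbf1$. Differentiation in $x$ corresponds to multiplication of a characteristic function by $i\bar u$. It therefore suffices to show that the inverse Fourier transform of
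$$\Psi_N=\Phi_N-\varphi_\lambda(u)\varphi_\lambda(u')\sum_{r=0}^{r_0}\frac{[-\kappa''(\lambda)\rho(N)\bar u\bar u']^r}{r!}-ia_N\bar u'\varphi_\lambda(u')\,\partial_\lambda\varphi_\lambda(u),$$
and that of each $\lambda$-derivative of $\Psi_N$, has $L^1$ norm $o(a_N)$.

Let $\epsilon=(2\beta-1)/14$, and suppose first that $|u|,|u'|\le N^\epsilon$. For $j\ge0$ put $y_j=u\cdot\mathbf a_j$ and $z_j=u'\cdot\mathbf a_{j+N}$. For small real $z$, (2) gives the identity
$$\phi_\lambda(y+z)=\phi_\lambda(z)\,\phi_{\lambda+iz}(y)\exp\{iy[\kappa'(\lambda+iz)-\kappa'(\lambda)]\}.$$
Hence
$$\Phi_N=\varphi_\lambda(u')\prod_{j\ge0}\phi_{\lambda+iz_j}(y_j)\,\exp\Big\{i\sum_{j\ge0}y_j[\kappa'(\lambda+iz_j)-\kappa'(\lambda)]\Big\}.\tag{18}$$

Assumption 3 gives $\rho(N+1)-\rho(N)=O(\rho(N)/N)$. Also $\sum_j|a_j|a_{j+N}^2=O(Na_N^3)$. So the exponent in (18) equals
$$-\kappa''(\lambda)\sum_jy_jz_j+O\Big(\sum_j|y_j|z_j^2\Big)=-\kappa''(\lambda)\rho(N)\bar u\bar u'+O(N^{1-3\beta+4\epsilon}).$$

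Next, $\partial_\lambda\phi_\lambda(y)=O(y^2)$, and for small $z$ with $|yz|\le1$,
$$\phi_{\lambda+iz}(y)=\phi_\lambda(y)+iz\,\partial_\lambda\phi_\lambda(y)+O(z^2y^2).$$
Since $|\phi_\lambda|\le1$ and $\sum_j|z_j|y_j^2=O(a_NN^{3\epsilon})$, the product in (18) equals
$$\varphi_\lambda(u)+i\sum_jz_j\,\partial_\lambda\phi_\lambda(y_j)\prod_{l\ne j}\phi_\lambda(y_l)+O(a_N^2N^{6\epsilon}).$$
By Assumption 3 and Karamata's theorem,
$$|z_j-a_N\bar u'|\le C|u'|a_N\min\Big(1,\frac{j+1}N\Big),\qquad\sum_j|\mathbf a_j|^2\min\Big(1,\frac{j+1}N\Big)=O(Na_N^2).$$
The product is therefore $\varphi_\lambda(u)+ia_N\bar u'\partial_\lambda\varphi_\lambda(u)+O(N^{1-3\beta+7\epsilon})$.

We have $\rho(N)\bar u\bar u'=O(N^{-11\epsilon})$, $a_N\rho(N)=N^{1-3\beta+o(1)}$ and $1-3\beta+7\epsilon=-\beta-7\epsilon$. Expanding the exponential in (18) to a sufficiently high order $r_0$, we obtain
$$\Psi_N=O(N^{-\beta-7\epsilon}).$$
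By Lemma 2 this bound also holds when $|u|$ or $|u'|$ exceeds $N^\epsilon$.

Again by Lemma 2, each derivative of $\Psi_N$ is bounded and rapidly decreasing, uniformly in large $N$. The Landau–Kolmogorov interpolation inequality bounds a derivative of order $s$ by $C(\sup|\Psi_N|)^{1-s/s'}$ for any $s'>s$. So every derivative is $O(N^{-\beta-6\epsilon})$. Combined with the rapid decrease, this shows that every Schwartz seminorm of every $\partial_\lambda^s\Psi_N$ is $O(N^{-\beta-\epsilon})=o(a_N)$. The required $L^1$ bounds follow. □

We now turn to the statements of Sections 2 and 3.

*Proof of Theorem 1.* Suppose that (iii) fails. Then $G_\infty$ is non-constant for some local statistic $G$. Choose a value of $G_\infty$ other than $G_\infty(0)$, and let $x_1$ be a point of least modulus at which it is taken. Lemma 7 gives a local statistic $H^*$ with $(H^*_\infty)''(0)>0$. Thus $r(g)\le2$.

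Suppose that $r(g)=2$. Then $(H_\infty^*)'(0)=0$, so there is an $x_0>0$ such that
$$x\,(H_\infty^*)'(x)>0,\qquad0<|x|<x_0.\tag{19}$$
Let $0<x<x_0$, and let $x_1\in\{x,-x\}$ be a point at which $H_\infty^*$ takes the larger of its two values. By (19), $H_\infty^*(z)<H_\infty^*(x_1)$ for $|z|<x$. Hence Lemma 7 applies to $G=(H^*,H)$ for any local statistic $H$. Since $r(g)\ne1$, condition (8) must fail. So $H_\infty(x)=H_\infty(-x)$ for every $H$, which is (ii). □

*Proof of Theorem 2.* Suppose that $r(g)=2$, and take $H^*$ and $x_0$ as in (19). For a local statistic $H$, let $M$ be as in Lemma 8 and put $\check M(x,\lambda)=M(-x,-\lambda)$. Write $\equiv_s$ for equality of the $\lambda$-derivatives of orders $0,\ldots,s$ at $\lambda=0$, for all $|x|<x_0$. We claim that, for every $s\ge0$,
$$M\equiv_s\check M\quad\text{for every local statistic }H.\tag{20}$$

For $s=0$ this is Theorem 1(ii). Assume (20) for some $s$. It applies also to the local statistic $H(\mathbf X_0)H^*(\mathbf X_N)$, and it may be differentiated in $x$. Subtracting (17) at $(-x,-\lambda)$ from (17) at $(x,\lambda)$, we obtain
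$$\sum_{r=1}^{r_0}\frac{\rho^r(N)}{r!}[\kappa''(\lambda)^r-\kappa''(-\lambda)^r]\,\partial_x^rM\,\partial_x^rM^*+a_N\,\partial_\lambda(M-\check M)\,\partial_xM^*+o(a_N)\equiv_s0.\tag{21}$$
Take $H=H^*$, divide by $\rho(N)$ and let $N\to\infty$. Since $a_N=o(\rho(N))$ and $\partial_xM^*(x,0)\ne0$ for $0<|x|<x_0$, we find
$$\kappa''(\lambda)\equiv_s\kappa''(-\lambda).\tag{22}$$
The sum over $r$ now drops out of (21), for every $H$. Dividing by $a_N$ gives $\partial_\lambda(M-\check M)\equiv_s0$, first for $x\ne0$ and then at $x=0$ by continuity. This is (20) for $s+1$.

So (20) and (22) hold for all $s$. As $\kappa$ is analytic near 0 and $\kappa'(0)=0$, it is even, and $\varepsilon_1$ is symmetric. Together with Theorem 1 this proves (i).

Now let $k=1$, still assuming $r(g)=2$. Put $K=\arctan g$ and $K^\circ(y)=K(y)-K(-y)$. By symmetry of $\varepsilon_1$, the law of $-X_0$ under $\mathrm E_{-\lambda}$ is that of $X_0$ under $\mathrm E_\lambda$. For $H=K$ we therefore have $M-\check M=\mathrm E_\lambda K^\circ(X_0+x)$. Let $q_s$ be the Schwartz function with Fourier transform $\hat q_s=\partial_\lambda^s\varphi_\lambda|_{\lambda=0}$. Then (20) reads
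$$\int_{\mathbb R}K^\circ(y)\,q_s(y-x)\,\mathrm dy=0,\qquad|x|<x_0,\ s\ge0.\tag{23}$$

We have $\sup_{|y|\ge1}|\phi_0(y)|<1$, and the number of $j$ with $|a_ju|\ge1$ is $|u|^{1/\beta+o(1)}$. By (3), $\hat q_s$ and its derivative decrease faster than any exponential. Hence $x\mapsto q_s(\cdot-x)$ extends to an entire $L^1$-valued function, and (23) holds for all real $x$.

The functions $\hat q_s$ have no common zero. Indeed, for fixed $u$, the product $\prod_j\phi_\lambda(a_ju)$ is analytic in $\lambda$ near 0, and its tail does not vanish. None of its factors vanishes identically in $\lambda$, because $\mathrm Ee^{z\varepsilon_1}$ has isolated zeros in a strip around the imaginary axis. So some $\lambda$-derivative of the product is non-zero at 0.

Wiener's theorem, as stated in Remark 2, now gives $K^\circ=0$ almost everywhere, so $g$ is even. Conversely, if $\varepsilon_1$ is symmetric and $g$ is even, then every $H_\infty$ is even and $r(g)\ne1$. Part (ii) follows from Theorem 1. □

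*Proof of Corollary 1.* We use the projection method of Ho and Hsing (1997) and Wu (2003). Let $\mathbf b$ and $Q$ be the gradient and Hessian at 0 of $\tilde H(z)=\mathrm EH(\mathbf X_0+z)$. Then $H_\infty'(0)=\mathbf b\cdot\mathbf1$ and $H_\infty''(0)=\mathbf1\cdot Q\mathbf1$. Define $\zeta_t$ by
$$H(\mathbf X_t)-H_\infty(0)=\mathbf b\cdot\mathbf X_t+\sum_{0\le i<j}(\mathbf a_i\cdot Q\mathbf a_j)\,\varepsilon_{t-i}\varepsilon_{t-j}+\zeta_t.\tag{24}$$

Let $\mathcal P_j=\mathrm E(\cdot\mid\mathcal F_j)-\mathrm E(\cdot\mid\mathcal F_{j-1})$ and $\mathbf Z=\sum_{j>t}\mathbf a_j\varepsilon_{t-j}$. For large $t$, Taylor's formula gives, with errors measured in $\mathcal L^2$,
$$\mathcal P_0H(\mathbf X_t)=\varepsilon_0\,\mathbf a_t\cdot\nabla H_t(\mathbf Z)+O(a_t^2),$$
$$\nabla H_t(\mathbf Z)=\nabla\tilde H(\mathbf Z)+O(\rho(t))=\mathbf b+Q\mathbf Z+O(\rho(t)).$$
Hence $\|\mathcal P_0\zeta_t\|=O(a_t\rho(t))=O(t^{1-3\beta+o(1)})$. By orthogonality of the projections,
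$$\Big\|\sum_{t=1}^n\zeta_t\Big\|^2\le\sum_{j\le n}\Big(\sum_{t=1}^n\|\mathcal P_0\zeta_{t-j}\|\Big)^2=\begin{cases}O(n),&\beta>\frac23,\\ O(n^{5-6\beta+o(1)}),&\beta\le\frac23.\end{cases}\tag{25}$$
This is $o(\sigma_{n,r}^2)$ when $r\le2$ and $r(2\beta-1)<1$.

The sum of the linear terms in (24) differs from $H_\infty'(0)\sum_{t\le n}X_t$ by $O(1)$ in $\mathcal L^2$. The quadratic term has autocovariance $O(\rho^2(N))$ at lag $N$. This proves (1) for $r=1$.

If $r=2$, then $H_\infty'(0)=0$. Moreover, for $i<j$,
$$|\mathbf a_i\cdot Q\mathbf a_j-H_\infty''(0)a_ia_j|\le\delta_i|\mathbf a_i||\mathbf a_j|,\qquad\text{where }\delta_i\to0 .$$
So the difference between the quadratic term and $H_\infty''(0)U_{t,2}$ has autocovariance $o(\rho^2(N))$, and (1) follows again.

Finally, by Lemma 2, $H\mapsto H_\infty^{(r)}(0)$ is integration against a finite signed measure on the values of $(Y_1,\ldots,Y_m)$. Let $\Gamma_m$ be its distribution function. The measure is non-zero as soon as $r_m(g)=r$, and then so is $\Gamma_m$. Applying (1) to indicators of quadrants completes the proof. □

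*Proof of Corollary 2.* By Remark 2 and Theorems 1 and 2, $r(g)=2$ in the symmetric model and $r(g)=1$ otherwise. Parts (i) and (ii) follow from (1). In case (iii) the linear terms in (24) have partial sums bounded in $\mathcal L^2$, $\rho^2$ is summable, and (25) is $O(n)$. This proves (iii).

In cases (i) and (ii), take $H$ with $H_\infty^{(r)}(0)=1$. Let $T_n$ and $T_n'$ be its centred sums over the time intervals $(0,n]$ and $(2n,3n]$, divided by $\sigma_{n,r}$. Since $\mathrm E(U_{0,r}U_{N,r})\sim\rho^r(N)/r!$, relation (1) gives $\liminf\mathrm E(T_nT_n')>0$. Also $T_n\Rightarrow Z_{r,\beta}$ and $\mathrm ET_n^2\to1$, so $T_n^2$ is uniformly integrable.

If $\{Y_t\}$ were strongly mixing, bounded truncations of $T_n$ and $T_n'$ would be asymptotically uncorrelated. Uniform integrability would then give $\mathrm E(T_nT_n')\to0$, a contradiction. □
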